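\documentclass[a4paper,10pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calL}{\mathcal L}
\newcommand{\LT}{\mathcal L^{(T)}}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\mathbb I}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kn}[1]{\langle #1\rangle}
\newcommand{\Cd}{\mathsf C_\delta}
\newcommand{\Sd}{\mathsf S_\delta}
\newcommand{\Cs}{\mathsf C_\sigma}
\newcommand{\Ss}{\mathsf S_\sigma}
\newcommand{\Ch}{\mathsf T}
\newcommand{\PREP}{\mathrm{PREP}}

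\title{Gradient Floors in Reused Quantum Linear Combinations:\\ Random Phases and an Inverse-Depth Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single linear combination of unitaries (LCU) inherits a gradient signal from its branches. We ask how much of this signal survives when the same LCU and its adjoint are applied $T$ times in alternation, separated by uniformly random ancilla phases. This circuit is a randomly initialized quantum singular value transformation. For every odd $T$, we prove that the variance of the loss, and of each branch or coefficient derivative, is at least $c/T$ times its single-pass value. The constant $c$ is absolute, and the branches, their joint distribution, the input and the observable are arbitrary. More generally, random phases retain a fraction $T^{-1}e^{-\Theta(D^2/T)}$ of the signal of any bounded odd polynomial transform of degree $D\le T$, and this order is optimal. For $L$ Haar-random matchgate branches on $n$ qubits, the loss variance is $\Omega(1/(nL^3T))$ at every odd depth; the known bound for stacked LCUs is $\Omega(1/(nL^{3T}))$. When $L\ge3$ and $n\to\infty$, the matchgate variance has exact order $1/T$ in the depth. It decays exponentially instead if the branches are resampled in each layer, or if the phases are replaced by Haar-random ancilla mixers.
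\end{abstract}

\section{Introduction}

A parameterized quantum circuit can be trained from a random starting point only if its derivatives there are large enough to measure. Depth usually works against this requirement. Independent random layers spread the state over more and more directions, until the gradient variance is exponentially small in the number of qubits. This is the barren plateau \cite{McClean}.

A linear combination of unitaries (LCU) adds parameterized circuits, called \emph{branches}, at the level of amplitudes \cite{ChildsWiebe}. For an input $\rho$ and a Hermitian observable $O$, its operator and its unnormalized loss are
\begin{equation}\label{eq:A}
 A=\sum_{\ell=1}^L\alpha_\ell U_\ell,\qquad \sum_{\ell=1}^L|\alpha_\ell|=1,\qquad \calL=\Tr[OA\rho A^\dagger].
\end{equation}
Koutahi, Kananian and Jacobsen \cite{KKJ} prove a \emph{gradient floor} for this model. For independent zero-mean branches, a derivative in branch $\ell$ has at least $|\alpha_\ell|^4$ times the variance it has in that branch alone. They also study \emph{interleaved circuits}, which alternate controlled branch layers with ancilla mixers. Under full ancilla control and joint Haar-random sampling, even matchgate branches then give exponential concentration.

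Their analysis sets aside the most familiar interleaved circuit. Quantum singular value transformation (QSVT) reuses one LCU and its adjoint, and each mixer is a rotation through a single phase \cite{LowChuang,GSLW}. Every branch parameter occurs in all $T$ layers, and the projected block is a sum of exponentially many branch products. These products are strongly dependent, so the independence argument behind the floor does not apply to them.

We ask two questions. Does the gradient floor survive this reuse when the phases are initialized uniformly at random? How much signal do random phases give up, compared with phases designed for the problem?

For the first question, we show that depth costs at most a factor of order $T$:
\begin{equation}\label{eq:headline}
 \Var(\partial\LT)\ \ge\ \frac cT\,\Var(\partial\calL).
\end{equation}
Here $\LT$ is the loss after $T$ layers, $\partial$ is any branch or coefficient derivative, and $c$ is an absolute constant. No independence, zero-mean or design assumption is placed on the branches. A single-pass LCU with inverse-polynomial gradient variance therefore keeps that property at every odd polynomial depth.

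For the second question, we compare the random circuit with an arbitrary bounded odd polynomial transform of degree $D$. The fraction of the signal that can be guaranteed is $T^{-1}e^{-\Theta(D^2/T)}$, and we prove both bounds. In particular, random phases at depth $D^2$ come within a factor $O(D^2)$ of the best phases at depth $D$.

The size of these bounds has a simple explanation. The random polynomial has about $\sqrt T$ significant Chebyshev coefficients, each of squared modulus about $T^{-1/2}$. The single-pass loss thus enters $\LT$ with weight about $T^{-1/2}$. The difficulty is to show that the other $O(T^2)$ terms cannot cancel it, whatever their sizes.

Section~\ref{sec:floor} states the floor and reduces it to an inequality for random polynomials. Section~\ref{sec:sharp} gives the matching upper bound. Section~\ref{sec:match} treats matchgate branches, and Section~\ref{sec:practice} discusses initialization and postselection. The longer proofs are in the appendices.

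\section{Relation to prior work}

\paragraph{Parameterized LCUs.}
Khatri, Zohren and Matos \cite{KZM1} bound the loss variance of one LCU in terms of its branch variances. Koutahi et al.\ \cite{KKJ} prove the gradient floor and evaluate the interference terms. Both results concern a single pass. Our comparison turns any such single-pass lower bound into one at arbitrary odd depth. An LCU followed by QSVT is also the central step of the Quixer architecture \cite{Quixer}, although Quixer normalizes its output and our objective is unnormalized.

\paragraph{Depth and stacked architectures.}
The closest depth-dependent bound is for a product of $T$ independent matchgate LCUs with $L$ terms and uniform Dirichlet weights. For a computational-basis input and a quadratic Pauli observable, Theorem~1 of \cite{KZM2} gives a loss variance of at least
\begin{equation}\label{eq:stacked}
 \frac1{2n-1}\left(\frac{24}{(L+1)(L+2)(L+3)}\right)^{T}.
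\end{equation}
For $L\ge2$ this is inverse-polynomial only up to logarithmic depth. Our circuit is a different architecture with the same number of branch applications. Its guarantee is inverse-linear in $T$.

\paragraph{Shared parameters and special initializations.}
Volkoff and Coles \cite{VC} show through examples, including variational Grover search, that correlating parameters can enlarge gradients. Identity-block initialization \cite{Grant} and LCU residual connections \cite{Heredge} protect a shallow contribution by construction. Here the phases are uniform on the whole circle, and the conclusion holds for every parameterized block encoding.

\paragraph{Signal processing with random phases.}
Barthe and P\'erez-Salinas \cite{BPS} find that random re-uploading circuits have frequency profiles whose width grows as the square root of the depth. Mhiri et al.\ \cite{Mhiri} study the variances of the individual Fourier coefficients. Wang and Liu \cite{WangLiu} average quantum signal processing over independent phases by restricting to a finite-dimensional charge-balanced subspace. They obtain the mean tangent kernel and diagonalize it in the Chebyshev basis. Our Lemma~\ref{lem:moments} is an average of the same kind. Jing et al.\ \cite{Jing} bound gradient variances for coordinates of a multivariate signal-processing model.

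A parameter inside an arbitrary block encoding calls for a different estimate. We need a lower bound on every linear combination of the products of two Chebyshev coefficients, and moments of individual coefficients do not supply one. That estimate is Theorem~\ref{thm:poly}.

\section{Preliminaries}

\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change between occurrences; $c_L,C_L$ may depend on $L$. Congruences are modulo two, and integrals over angles use normalized measure. The Pauli matrices are $X,Y,Z$, and $\Ch_k(\cos u)=\cos ku$ is the Chebyshev polynomial.

For an odd complex polynomial $q(x)=xg(x^2)$, define its singular value transform and the corresponding loss by
\[
 q[A]=A\,g(A^\dagger A),\qquad \calL_q=\Tr\big[O\,q[A]\,\rho\,q[A]^\dagger\big].
\]
The choice $q(x)=x$ gives $\calL$. We call $q$ \emph{admissible} if it is odd and $|q|\le1$ on $[-1,1]$. The symbol $q\otimes\bar q$ denotes the polynomial $q(x)\overline{q(y)}$ in real variables $x,y$.

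\subsection{The reused LCU}

Let $S=\sum_\ell\ket\ell\bra\ell\otimes U_\ell$ be the SELECT unitary. Ancilla preparations $\PREP_R,\PREP_L$ are chosen so that $W=\PREP_L^\dagger\,S\,\PREP_R$ satisfies $\bra{\mathrm{ref}}W\ket{\mathrm{ref}}=A$. Define the ancilla rotation
$R(\phi)=\exp[i(\phi-\frac\pi2)(2\ket{\mathrm{ref}}\bra{\mathrm{ref}}-\id)]$.
For odd $T$, the \emph{reused LCU} is
\begin{equation}\label{eq:WT}
 W_T=W\,R(\phi_{T-1})\,W^\dagger\,R(\phi_{T-2})\cdots R(\phi_2)\,W^\dagger\,R(\phi_1)\,W.
\end{equation}
It is an interleaved circuit whose branch layers are $S,S^\dagger,S,\dots,S$. Each interior mixer is a phase rotation about one of the two prepared ancilla states.

The QSVT theorem \cite[Theorem~17]{GSLW} states that $\bra{\mathrm{ref}}W_T\ket{\mathrm{ref}}$ equals $p_\phi[A]$, up to a scalar of modulus one, where
\begin{equation}\label{eq:qsp}
 p_\phi(\cos u)=\bra0V_T(u)\ket0,\qquad
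 V_T(u)=e^{iuX}e^{i\phi_{T-1}Z}e^{iuX}\cdots e^{i\phi_1Z}e^{iuX}.
\end{equation}
The shift by $\pi/2$ in $R$ converts the reflections used in \cite{GSLW} into the rotations $e^{iuX}$. The polynomial $p_\phi$ is admissible and has degree at most $T$. Measuring $\ket{\mathrm{ref}}\bra{\mathrm{ref}}\otimes O$ at the output gives the loss $\LT=\calL_{p_\phi}$.

\subsection{Sampling and scope}

Throughout, $T$ is odd and $\phi_1,\dots,\phi_{T-1}$ are independent and uniform on $[0,2\pi)$. The vector $\theta$ collects all branch and coefficient parameters. Its law is arbitrary, but independent of $\phi$. We assume that $A$ is differentiable in $\theta$, with square-integrable derivatives. The symbol $\partial$ denotes either a partial derivative in one coordinate of $\theta$ or the identity operation, so each statement covers both gradients and the loss.

Only the block-encoding property of $W$ is used in Theorem~\ref{thm:floor}. All results concern the unnormalized loss at initialization. They do not assert that optimization succeeds or that the circuit is hard to simulate \cite{Cerezo}.

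\section{The gradient floor at arbitrary depth}\label{sec:floor}

\subsection{Comparison with a fixed transform}

Could the long branch products in $p_\phi[A]$ cancel the signal carried by the short ones? Averaging over the phases alone rules this out. The branch parameters can be held fixed.

\begin{theorem}[Inverse-depth floor]\label{thm:floor}
There are absolute constants $c,C>0$ with the following property. Let $D\le T$ be odd, let $q$ be admissible of degree at most $D$, and put $\kappa=\frac cT e^{-CD^2/T}$. At every $\theta$,
\begin{equation}\label{eq:pointwise}
 \E_\phi\big[(\partial\LT)^2\big]\ \ge\ \kappa\,(\partial\calL_q)^2,
\end{equation}
and, for every law of $\theta$,
\begin{equation}\label{eq:variance}
 \Var_{\theta,\phi}(\partial\LT)\ \ge\ \kappa\,\Var_\theta(\partial\calL_q).
\end{equation}
For $q(x)=x$, both inequalities also hold with the explicit value $\kappa=4/(T+1)^2$.
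\end{theorem}

The case $D=1$ is \eqref{eq:headline}. Combining it with the single-pass floor \cite[Proposition~4.1]{KKJ}, which is the case $T=1$ below with constant one, gives a bound in terms of one branch.

\begin{corollary}[Single-branch floor at depth $T$]\label{cor:branch}
Fix the coefficients, and let the differentiated parameter occur only in branch $\ell$. Suppose that the pair $(U_\ell,\partial U_\ell)$ and the other branches are mutually independent, with $\E U_k=0$ for $k\ne\ell$. Then, at any gate position,
\[
 \Var(\partial\LT)\ \ge\ \frac{c\,|\alpha_\ell|^4}{T}\,\Var\big(\partial\Tr[OU_\ell\rho U_\ell^\dagger]\big).
\]
\end{corollary}

The theorem follows from a statement that involves no operators on the system.

\begin{theorem}[No cancellation for random phases]\label{thm:poly}
Let $q$ and $\kappa$ be as in Theorem~\ref{thm:floor}. Every linear functional $\Lambda$ on the span of the monomials $x^ky^{l}$, with $k,l\le T$ odd, satisfies
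\begin{equation}\label{eq:poly}
 \E_\phi\big|\Lambda(p_\phi\otimes\bar p_\phi)\big|^2\ \ge\ \kappa\,\big|\Lambda(q\otimes\bar q)\big|^2 .
\end{equation}
\end{theorem}
\noindent Proof in Appendix~\ref{app:lower}. The explicit value $4/(T+1)^2$ is proved in Section~\ref{sec:moments}.

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
At fixed $\theta$, the expression $\partial\Tr[O\,q_1[A]\rho\,q_2[A]^\dagger]$ is linear in $q_1$ and antilinear in $q_2$. It therefore defines a functional $\Lambda_\theta$ with $\Lambda_\theta(q\otimes\bar q)=\partial\calL_q$. Inequality \eqref{eq:poly} for $\Lambda_\theta$ is \eqref{eq:pointwise}. Next apply \eqref{eq:poly} to $\Lambda_\theta-\E\Lambda_\theta$ and average over $\theta$. This gives $\E_\phi\Var_\theta(\partial\LT)\ge\kappa\Var_\theta(\partial\calL_q)$, and the law of total variance gives \eqref{eq:variance}.
\end{proof}

\subsection{Exact phase moments}\label{sec:moments}

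The left side of \eqref{eq:poly} is a fourth moment of the circuit. In suitable coordinates it is a sum of squares with explicit weights.

Put $x=\cos u$, $y=\cos u'$, $\delta=u-u'$ and $\sigma=u+u'$. A polynomial that is odd in both $x$ and $y$ becomes a trigonometric polynomial in $(\delta,\sigma)$. It is unchanged by the exchange $\delta\leftrightarrow\sigma$, which is the map $u'\mapsto-u'$. Extend $\Lambda$ linearly to all trigonometric polynomials and average it with its exchanged version. We may thus assume that $\Lambda$ is \emph{symmetric}, meaning invariant under the exchange.

For a real trigonometric polynomial $g$, write $\kn g=g(\delta,\sigma)\,g(\tilde\delta,\tilde\sigma)$. A \emph{kernel} is a finite sum $K=\sum_i\kn{g_i}$, and we set
\[
 K[\Lambda]=\sum_i|\Lambda(g_i)|^2 .
\]
This number does not depend on the decomposition. Write $K\succeq K'$ if $K[\Lambda]\ge K'[\Lambda]$ for all linear functionals, symmetric or not. Multiplication by a kernel preserves this order, since $(\kn gK)[\Lambda]=K[\Lambda(g\,\cdot)]$. The four basic kernels are
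\[
 \Cd=\kn{\cos\delta},\qquad \Sd=\kn{\sin\delta},\qquad \Cs=\kn{\cos\sigma},\qquad \Ss=\kn{\sin\sigma}.
\]

\begin{lemma}[Three-state recursion]\label{lem:moments}
For symmetric $\Lambda$, we have $\E_\phi|\Lambda(p_\phi\otimes\bar p_\phi)|^2=K^I_T[\Lambda]+K^Z_T[\Lambda]$, where
\begin{equation}\label{eq:P}
 \begin{pmatrix}K^I_t\\K^X_t\\K^Z_t\end{pmatrix}=\mathsf P^{\,t}\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad
 \mathsf P=\begin{pmatrix}\Cd&\Sd&0\\ \frac12\Sd&\frac12(\Cd+\Cs)&\frac12\Ss\\0&\Ss&\Cs\end{pmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
Write $V_t(u)V_t(u')^\dagger=f_I\id+i(f_XX+f_YY+f_ZZ)$, with real coordinates. The upper off-diagonal entry of $V_t(u')$ is odd in $u'$, because $V_t(-u')=ZV_t(u')Z$. At $t=T$, averaging the entry $f_I+if_Z$ over $u'\mapsto\pm u'$ therefore leaves $p_\phi\otimes\bar p_\phi$. Hence
\begin{equation}\label{eq:fIfZ}
 \Lambda(p_\phi\otimes\bar p_\phi)=\Lambda(f_I)+i\Lambda(f_Z).
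\end{equation}
Replacing $\phi$ by $-\phi$ conjugates $V_t$ by $X$. This fixes $f_I$ and negates $f_Z$, so the two terms are orthogonal in $L^2(\phi)$.

The coordinates start at $(1,0,0,0)$. Multiplying by $e^{iuX}$ on the left and $e^{-iu'X}$ on the right rotates $(f_I,f_X)$ through $\delta$ and $(f_Y,f_Z)$ through $-\sigma$. A phase gate rotates $(f_X,f_Y)$ through an independent uniform angle.

Let $G_{ab}=\E f_a(\delta,\sigma)f_b(\tilde\delta,\tilde\sigma)$. A phase gate sets $G_{IX},G_{XI},G_{YZ},G_{ZY}$ to zero, replaces $G_{XX}$ and $G_{YY}$ by their average, and fixes $G_{II}$ and $G_{ZZ}$. The next signal step then gives the diagonal entries
\[
 \Cd G_{II}+\Sd G_{XX},\quad \Sd G_{II}+\Cd G_{XX},\quad \Cs G_{YY}+\Ss G_{ZZ},\quad \Ss G_{YY}+\Cs G_{ZZ}.
\]
This is \eqref{eq:P}, with $K^I=G_{II}$, $K^X=\frac12(G_{XX}+G_{YY})$ and $K^Z=G_{ZZ}$.
\end{proof}

The recursion already gives a polynomial floor. The argument follows the classical bound on the return probability of a symmetric random walk by the reciprocal of its support size at half the time.

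\begin{proof}[Proof of \eqref{eq:poly} for $q(x)=x$ and $\kappa=4/(T+1)^2$]
Let $T=2t+1$. The matrix $\mathsf P$ is self-adjoint for the inner product with weights $(1,2,1)$, so
\[
 K^I_{2t}=(K^I_t)^2+2(K^X_t)^2+(K^Z_t)^2 .
\]
On the diagonal $(\tilde\delta,\tilde\sigma)=(\delta,\sigma)$ we have $(1,2,1)\mathsf P=(1,2,1)$, and hence $K^I_t+2K^X_t+K^Z_t=1$ there.

The functions occurring in these kernels have frequencies $(k,k')$ with $|k|+|k'|\le t$ and $k+k'\equiv t$. Such functions form a space of dimension $(t+1)^2$. Their parities in $(\delta,\sigma)$ are even--even for $K^I_t$, odd--even for $K^X_t$, and odd--odd for $K^Z_t$. The unused even--odd class has the same dimension as the odd--even class.

Write each kernel as a sum of $\kn g$ over linearly independent functions, and list the functions for $K^X_t$ twice. We obtain at most $(t+1)^2$ functions $g_i$ with $\sum_ig_i^2=1$ and $K^I_{2t}\succeq\sum_i\kn{g_i^2}$. By Cauchy--Schwarz, $K^I_{2t}\succeq(t+1)^{-2}\kn1$. Therefore
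$K^I_T\succeq\Cd K^I_{2t}\succeq(t+1)^{-2}\kn{\cos\delta}$.
Finally, $xy=\frac12(\cos\delta+\cos\sigma)$, so $\Lambda(xy)=\Lambda(\cos\delta)$.
\end{proof}

This count includes all $O(T^2)$ frequencies, although only $O(T)$ of them carry appreciable weight. The rest cannot simply be discarded, because $\Lambda$ may be very large on them. Appendices~\ref{app:prelim}--\ref{app:lower} obtain the optimal order without any truncation.

\subsection{Gradients of the phases}

The phases are also trainable. Their derivatives vanish when $A$ is unitary, so a floor must measure how the loss responds to a change of polynomial. The first nontrivial change is enough for every layer.

\begin{proposition}[Phase-gradient floor]\label{prop:phase}
For $T\ge3$, every $1\le t\le T-1$ and every $\theta$,
\[
 \Var_\phi(\partial_{\phi_t}\LT)\ \ge\ \frac{c}{t(T-t)}\,(\calL_{\Ch_3}-\calL)^2 .
\]
\end{proposition}
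\noindent Proof in Appendix~\ref{app:lower}. We do not claim that this bound has the optimal dependence on $t$.

\section{Optimality of the floor}\label{sec:sharp}

A guarantee for all LCUs must cover losses that isolate one Chebyshev coefficient. These losses show that both factors in $\kappa$ are necessary.

\begin{theorem}[Optimal order]\label{thm:sharp}
Let $\kappa_*(T,D)$ be the largest constant for which \eqref{eq:variance} holds for all LCUs, inputs, observables, parameter laws and admissible $q$ of degree at most $D$. For all odd $D\le T$,
\[
 \frac cT\,e^{-CD^2/T}\ \le\ \kappa_*(T,D)\ \le\ \frac CT\,e^{-cD^2/T}.
\]
The upper bound is witnessed by an LCU with two branches, for both the loss and its gradient.
\end{theorem}
\noindent Proof in Appendix~\ref{app:upper}.

\section{Matchgate branches: reuse and mixing}\label{sec:match}

The example in Theorem~\ref{thm:sharp} is constructed for the purpose. The same depth dependence occurs in the standard benchmark of \cite{KKJ,KZM1,KZM2}. Take $n\ge2$, $L\ge2$, $\alpha_\ell=1/L$, $\rho=\ket0\bra0^{\otimes n}$ and $O=Z_1$. Draw the branches independently from Haar measure on the full matchgate group. Both prepared ancilla states are the uniform superposition. For each architecture below, put
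\[
 \mathcal I_T=\lim_{n\to\infty}(2n-1)\Var(\text{loss at depth }T),
\]
with $L$ and $T$ fixed. The existence of this limit is part of the theorem.

\begin{theorem}[Matchgate depth regimes]\label{thm:match}\leavevmode
\begin{enumerate}
\item[(i)] \textbf{Reused LCU, finite size.} For all $n\ge2$ and odd $T$,
\[
 \Var(\LT)\ge\frac{c}{nL^3T},\qquad \Var(\partial_\vartheta\LT)\ge\frac{c}{nL^4T},
\]
where $U_1=e^{i\vartheta X_1X_2}V_1$ with $V_1$ Haar-random. There is an $n_0(L)$, independent of $T$, such that $\Var(\partial_{\phi_t}\LT)\ge c_L/(n\,t(T-t))$ for $n\ge n_0(L)$ and every phase $\phi_t$.
\item[(ii)] \textbf{Reused LCU, large size.} If $L\ge3$, then $c_L/T\le\mathcal I_T\le C_L/T$.
\item[(iii)] \textbf{Fresh branches.} If each layer of \eqref{eq:WT} uses an independent copy of the branches, then
\[
 \mathcal I_T=L^{-3}\Big(1-\frac{2(L-1)(2L-3)}{L^3}\Big)^{T-1}.
\]
\item[(iv)] \textbf{Haar-random mixers.} Keep the branch layers $S,S^\dagger,\dots,S$, but replace all $T+1$ ancilla gates before, between and after them by independent Haar-random elements of $\mathrm U(L)$. If $L\ge3$, then $\mathcal I_T\le e^{-c_LT}$.
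\end{enumerate}
\end{theorem}
\noindent Proof in Appendix~\ref{app:match}.

Parts (iii) and (iv) show that neither phase mixers nor parameter sharing suffices alone. In all three models, the projected block is a sum $\sum_wa_wU_w$ over reduced words in the branches, and $\mathcal I_T=\E\sum_w|a_w|^4$. The reused LCU keeps weight of order $T^{-1/2}$ on the shortest words.

When $p_\phi$ has degree $T$, which holds almost surely, this sum still contains all $L(L-1)^{T-1}$ alternating reduced words of length $T$. For $L\ge3$, an exponential number of Gaussian terms therefore does not force the exponential depth dependence of \eqref{eq:stacked}. The number of terms is not a proof of classical hardness.

\section{Initialization and postselection}\label{sec:practice}

Inequality \eqref{eq:pointwise} holds at each $\theta$, so the comparison polynomial may be chosen after the branches are known. For $T=D^2$ it gives
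\[
 \E\big[(\partial\LT)^2\big]\ \ge\ \frac c{D^2}\;\E_\theta\sup_q\,(\partial\calL_q)^2,
\]
with the supremum over admissible $q$ of degree at most $D$. Suppose that uniform phases give an exponentially small mean-square gradient at every polynomial depth. Then no choice of phases at polynomial depth removes that plateau, even a choice that depends on $\theta$.

Depth also has little effect on the mean probability of the reference outcome.

\begin{proposition}[Mean success probability]\label{prop:succ}
At every $\theta$,
\[
 \E_\phi\Tr\big[p_\phi[A]\rho\,p_\phi[A]^\dagger\big]=\tfrac12+\tfrac12\Tr\big[\rho\,(2A^\dagger A-\id)^T\big]\ \ge\ \tfrac12\Tr[A\rho A^\dagger].
\]
\end{proposition}

\begin{proof}
In the proof of Lemma~\ref{lem:moments}, each phase average removes the means of $f_X$ and $f_Y$. Thus $\E f_I=\cos^T\delta$ and $\E f_Z=0$. Symmetrizing and setting $u'=u$ gives $\E|p_\phi(x)|^2=\frac12[1+(2x^2-1)^T]$. For odd $T$ this is at least $\min\{x^2,\frac12\}\ge x^2/2$. Apply this to the singular values of $A$.
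\end{proof}

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Result & Hypotheses on the branches & Proof location\\
\midrule
Inverse-depth floor & None beyond differentiability & Section~\ref{sec:floor}, Appendices~\ref{app:prelim}--\ref{app:lower}\\
Single-branch floor & Independence and zero means & Corollary~\ref{cor:branch}\\
Phase-gradient floor & None & Appendix~\ref{app:lower}\\
Optimal order & Explicit two-branch example & Appendix~\ref{app:upper}\\
Matchgate regimes & Independent Haar-random matchgates & Appendix~\ref{app:match}\\
\bottomrule
\end{tabular}
\caption{Branch hypotheses used by each result.}
\end{table}

\section{Conclusion}

The gradient floor of a single LCU survives repeated use of that LCU with uniformly random phases. The worst-case cost of depth $T$ is a factor of order $T$. Relative to a designed transform of degree $D$, the guaranteed fraction is $T^{-1}e^{-\Theta(D^2/T)}$. For matchgate branches, this gives inverse-polynomial gradient variances at polynomial depth, both for the specified branch parameter and for every phase.

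Two questions remain open. We have not determined the best constant in \eqref{eq:headline}, and the proof gives a very small one. We also have no floor for the normalized postselected loss, which is not linear in $p_\phi\otimes\bar p_\phi$.

\appendix

\section{Technical preliminaries}\label{app:prelim}

The kernels are diagonal in monomials in sines and cosines, whereas the polynomial $q$ is controlled in the Fourier basis. We record how to pass between these bases and between different degrees.

Let $\mathcal P_N$ be the span of $e^{ik\delta}$ with $|k|\le N$ and $k\equiv N$. Put
\[
 b_{N,j}(\delta)=\binom Nj^{1/2}\cos^{N-j}\delta\,\sin^j\delta,\qquad \beta_N(k)=2^{-N}\binom N{(N+k)/2}.
\]
Stirling's formula gives, for $N\ge1$ and all such $k$,
\begin{equation}\label{eq:stirling}
 \beta_N(k)\ge cN^{-1/2}e^{-Ck^2/N}.
\end{equation}
The bases $\{b_{N,j}\}_{j=0}^N$ and $\{\beta_N(k)^{1/2}e^{ik\delta}\}_k$ of $\mathcal P_N$ differ by a unitary matrix, because
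\[
 \sum_jb_{N,j}(\delta)b_{N,j}(\tilde\delta)=\cos^N(\delta-\tilde\delta)=\sum_k\beta_N(k)e^{ik(\delta-\tilde\delta)}.
\]
Consequently
\begin{equation}\label{eq:norm}
 g=\sum_j\gamma_jb_{N,j}\quad\Longrightarrow\quad\sum_j|\gamma_j|^2=\sum_k\frac{|\hat g(k)|^2}{\beta_N(k)}.
\end{equation}
The product form of this identity holds for the two-variable basis
$b^{N,N'}_{j,j'}=b_{N,j}(\delta)\,b_{N',j'}(\sigma)$.

\begin{lemma}[Weighted degree elevation]\label{lem:elev}
Let $m\ge2$, $m\equiv N$ and $N/200\le m\le N$. Write $b_{m,i}=\sum_j\mathsf E_{ji}b_{N,j}$. Then $\mathsf E_{ji}\ge0$, and $\mathsf E_{ji}=0$ unless $j\ge i$ and $j\equiv i$. For an absolute constant $\eta>0$, the matrix $\widetilde{\mathsf E}_{ji}=e^{\eta j/i}\,\mathsf E_{ji}$, restricted to $i\ge2$, has operator norm at most $C$.
\end{lemma}

\begin{proof}
Multiplication by $(\cos^2\delta+\sin^2\delta)^{(N-m)/2}$ gives
\[
 \mathsf E_{ji}=\binom{(N-m)/2}{(j-i)/2}\binom mi^{1/2}\binom Nj^{-1/2}.
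\]
We have
\[
 \frac{\beta_{m+2}(k)}{\beta_m(k)}=\frac{(m+1)(m+2)}{(m+2)^2-k^2}\ge\sqrt{\frac m{m+2}}.
\]
Iterating and using \eqref{eq:norm} gives $\|\mathsf E\|^2\le\sqrt{N/m}\le C$. The entries of $\widetilde{\mathsf E}$ with $j\le400i$ are dominated by those of $e^{400\eta}\mathsf E$, so they form a matrix of bounded norm.

For the other entries, Vandermonde's identity gives $\mathsf E_{ji}^2\le\binom mi\binom{N-m}{j-i}/\binom Nj$. This is the probability that a uniform $j$-subset of $\{1,\dots,N\}$ has exactly $i$ elements in $\{1,\dots,m\}$. The expected number is at least $j/200$. For $i<j/400$, Hoeffding's inequality for sampling without replacement \cite{Hoeffding} bounds the probability by $e^{-c_0j}$, with $c_0=2/400^2$. Take $\eta=c_0/2$. Since $i\ge2$, these entries have squared Hilbert--Schmidt norm at most $\sum_jje^{-c_0j/2}\le C$.
\end{proof}

\section{The return kernel}\label{app:return}

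Powers of $\mathsf P$ are sums over paths on the states $I,X,Z$. Let $H_M=(\mathsf P^M)_{XX}$. Splitting a path at its first and last visits to $X$ gives
\begin{align}
 K^I_T&=\Cd^T+\tfrac12\sum_{k=0}^{T-2}(k+1)\,\Cd^k\,\Sd^2\,H_{T-2-k},\label{eq:KI}\\
 K^Z_T&=\tfrac12\sum_{k+k'\le T-2}\Cd^k\,\Sd\,\Cs^{k'}\,\Ss\,H_{T-2-k-k'}.\label{eq:KZ}
\end{align}
We compute the coefficients of $H_M$, bound them below, and then compare $H_M$ with a kernel of fixed degree in each variable.

\subsection{Path counts}

For even $j\le N$, define a probability law $P_{N,j}$ on the integers. The law $P_{N,0}$ is concentrated at $N$. For $j=2a\ge2$,
\[
 P_{N,2a}(r)=\binom ra\binom{N-1-r}{a-1}\Big/\binom N{2a}.
\]
Equivalently, $r+1$ is the $(a+1)$-th smallest element of a uniform $2a$-subset of $\{1,\dots,N\}$.

\begin{lemma}[Coefficients of the return kernel]\label{lem:count}
With $r\sim P_{N,j}$ and $r'\sim P_{N',j'}$ independent,
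\[
 H_M=\sum_{N+N'=M}\ \sum_{j,j'\ \mathrm{even}}\omega_N(j,j')\,\kn{b^{N,N'}_{j,j'}},\qquad
 \omega_N(j,j')=\E\left[\binom{r+r'}r2^{-r-r'}\right]\ge2^{-M}.
\]
\end{lemma}

\begin{proof}
A path from $X$ to $X$ is a sequence of excursions. Each is a single stay at $X$, a trip to $I$, or a trip to $Z$. Put $e_\delta=z\Cd+z^2\Sd^2/(1-z\Cd)$, and define $e_\sigma$ likewise. As formal power series,
\[
 \sum_MH_Mz^M=\frac1{1-\frac12e_\delta-\frac12e_\sigma}=\sum_{r,r'}\binom{r+r'}r2^{-r-r'}e_\delta^r\,e_\sigma^{r'}.
\]
The coefficient of $z^N\Cd^{N-j}\Sd^{j}$ in $e_\delta^r$ is $\binom NjP_{N,j}(r)$, by the binomial and negative binomial expansions. The last inequality holds because $r+r'\le M$.
\end{proof}

The next estimate shows that $\omega_N(j,j')$ is spread over at least about $M/\sqrt\mu$ values of $N$, where $\mu$ is the smaller positive sine degree.

\begin{lemma}[Lower bound on the weights]\label{lem:weights}
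Let $M$ be sufficiently large and let $j\ge2$ and $j'\ge0$ be even. If $j'\ge2$, put $\mu=\min\{j,j'\}$ and $\Delta=|N-M/2|$. If $j'=0$, put $\mu=j$ and $\Delta=|N-2M/3|$. For $\Delta\le M/100$,
\[
 \omega_N(j,j')\ge c\,\frac{\sqrt\mu}M\,e^{-C\mu\Delta^2/M^2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the law of $r$.}
For $j=2a\ge2$, the mean and variance of the order statistic are
\[
 \E r=\frac N2+\frac{N-2a}{2(2a+1)},\qquad \Var r=\frac{a(N+1)(N-2a)}{2(2a+1)^2}.
\]
Hence $\E(r-N/2)^2\le N^2/(2j)$, and
\begin{equation}\label{eq:cheb}
 \Pr\big[|r-N/2|\le N/\sqrt j\,\big]\ge\tfrac12 .
\end{equation}
We also claim that
\begin{equation}\label{eq:local}
 P_{N,j}(r)\ge c\,\frac{\sqrt j}N\,e^{-Cj(r-N/2)^2/N^2}\qquad\text{if }2\le j\le\tfrac N4\text{ and }|r-\tfrac N2|\le\tfrac N4.
\end{equation}
With $\psi(t)=-\log(1-t)$,
\[
 \log\frac{P_{N,j}(r+1)}{P_{N,j}(r)}=\psi\Big(\frac a{r+1}\Big)-\psi\Big(\frac{a-1}{N-1-r}\Big).
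\]
If $r$ and $r+1$ are in the stated range, both arguments lie in $[0,\frac12]$, where $\psi$ is $2$-Lipschitz. The right side then has modulus at most $C(j|r-N/2|/N^2+1/N)$. Summing from $r_0=\lfloor N/2\rfloor$ gives
\[
 \big|\log\big(P_{N,j}(r)/P_{N,j}(r_0)\big)\big|\le C\big(1+j(r-N/2)^2/N^2\big).
\]
For $j\ge16$, this and \eqref{eq:cheb} imply $P_{N,j}(r_0)\ge c\sqrt j/N$. For $j<16$, the defining formula gives $P_{N,j}(r_0)\ge c/N$. This proves \eqref{eq:local}.

\emph{Step 2: a window for $r'$.}
By symmetry assume $\mu=j$. Let $\bar r'=N'/2$ if $j'\ge2$, and $\bar r'=N'$ if $j'=0$. Then $|\bar r'-N/2|\le2\Delta$ and $N\ge0.49M$. With probability at least $c$,
\begin{equation}\label{eq:window}
 |r'-\bar r'|\le\min\{M/\sqrt\mu,\ M/100\}.
\end{equation}
For $j'=0$ this is certain. For $j'>N'/4$ it follows from \eqref{eq:cheb}. Otherwise sum \eqref{eq:local} over $|r'-\bar r'|\le M/(100\sqrt{j'})$. From now on fix $r'$ satisfying \eqref{eq:window}.

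\emph{Step 3: summing over $r$.}
Suppose $j\le N/4$. Each integer $r$ with $|r-r'|\le\sqrt M$ satisfies $|r-N/2|\le\min\{N/4,\ 2\Delta+2M/\sqrt\mu\}$. By \eqref{eq:local}, its probability is at least $c\sqrt\mu M^{-1}e^{-C\mu\Delta^2/M^2}$. By \eqref{eq:stirling}, its binomial factor is at least $c/\sqrt M$. There are at least $\sqrt M$ such integers, which gives the bound.

Suppose $j>N/4$, so that $cM\le\mu\le M$. By \eqref{eq:cheb}, $|r-r'|\le2\Delta+C\sqrt M$ with probability at least $\frac12$. The binomial factor is then at least $cM^{-1/2}e^{-C\Delta^2/M}$, which again gives the bound.
\end{proof}

\subsection{Comparison at fixed degrees}

A function of degrees $(m,m')$ can be rewritten at many pairs of degrees $(N,M-N)$. Averaging over these rewritings recovers the weight that is spread over $N$.

\begin{proposition}[Return-kernel bound]\label{prop:key}
Let $M$ be sufficiently large, $M/200\le m,m'\le M/4$, and $m+m'\equiv M$. Then
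\begin{equation}\label{eq:key}
 H_M\ \succeq\ \frac cM\,\kn{b^{m,m'}_{0,0}}+c\sum_{\substack{i,i'\ \mathrm{even}\\(i,i')\ne(0,0)}}\kn{b^{m,m'}_{i,i'}}.
\end{equation}
\end{proposition}

\begin{proof}
Fix any linear functional $\Lambda$ and put $h=H_M[\Lambda]$. The indices $i,i',j,j'$ are even throughout. Define
\[
 y_N(j,j')=\omega_N(j,j')^{1/2}\,\big|\Lambda(b^{N,M-N}_{j,j'})\big|,\qquad\text{so that}\quad \sum_N\|y_N\|^2=h.
\]
Choose $0<\epsilon\le1/100$ so that $C\epsilon^2\le2\eta$, with $C$ from Lemma~\ref{lem:weights} and $\eta$ from Lemma~\ref{lem:elev}.

\emph{Step 1: both indices positive.}
In this step we allow $M/200\le m,m'\le0.45M$. For $i,i'\ge2$, let $\mu_0=\min\{i,i'\}$ and
\[
 J=\{N\equiv m:\ |N-M/2|\le\epsilon M/\sqrt{\mu_0}\}.
\]
For large $M$, we have $|J|\ge cM/\sqrt{\mu_0}$. If $j\ge i$ and $j'\ge i'$, then $1\le\mu/\mu_0\le j/i+j'/i'$. For $N\in J$, Lemma~\ref{lem:weights} therefore gives
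\[
 \omega_N(j,j')^{-1}\le C|J|\,e^{2\eta(j/i+j'/i')}.
\]
Elevate $m$ to $N$ and $m'$ to $M-N$. Let $z_N=(\widetilde{\mathsf E}\otimes\widetilde{\mathsf E}')^{\top}y_N$, using the two matrices from Lemma~\ref{lem:elev}. The triangle inequality yields
\[
 \big|\Lambda(b^{m,m'}_{i,i'})\big|\le C|J|^{1/2}z_N(i,i')\qquad(N\in J).
\]
Square this inequality and average it over $N\in J$; the factor $|J|$ cancels. Now sum over $i,i'$ and use $\|z_N\|\le C\|y_N\|$. We obtain
\begin{equation}\label{eq:bulk}
 \sum_{i,i'\ge2}\big|\Lambda(b^{m,m'}_{i,i'})\big|^2\le C\sum_{\substack{N\equiv m\\|N-M/2|\le M/100}}\|z_N\|^2\le Ch.
\end{equation}

\emph{Step 2: exactly one index zero.}
In this step we allow $M/200\le m,m'\le0.32M$. For $i\ge2$, let
$J_i=\{N\equiv m:|N-2M/3|\le\epsilon M/\sqrt i\}$.
For $N\in J_i$, the degree $N'=M-N$ lies between $m'$ and $0.35M$. Telescoping gives
\[
 b_{m',0}=b_{N',0}+\sum_{\substack{m'<k\le N'\\k\equiv m'}}\binom k2^{-1/2}b_{k,2}.
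\]
It follows that
\[
 \big|\Lambda(b^{m,m'}_{i,0})\big|\le\min_{N\in J_i}\big|\Lambda(b^{m,M-N}_{i,0})\big|+\frac CM\sum_{\substack{m'<k\le0.35M\\k\equiv m'}}\big|\Lambda(b^{m,k}_{i,2})\big|.
\]
The second term has $\ell^2$ norm in $i$ at most $C\sqrt h$, by \eqref{eq:bulk} for each pair $(m,k)$.

For the first term, elevate only $m$ to $N$. The case $j'=0$ of Lemma~\ref{lem:weights} gives $\omega_N(j,0)^{-1}\le C|J_i|e^{2\eta j/i}$ for $j\ge i$ and $N\in J_i$. Bounding the minimum of the squares by their average gives
$C\sum_{N\in J_i}\big(\widetilde{\mathsf E}^{\top}y_N(\cdot,0)\big)_i^2$.
The sum of this over $i$ is at most $Ch$. Hence
\begin{equation}\label{eq:edge}
 \sum_{i\ge2}\big|\Lambda(b^{m,m'}_{i,0})\big|^2\le Ch.
\end{equation}
Since $H_M$ is symmetric in $\delta$ and $\sigma$, the same bound holds for the indices $(0,i')$.

\emph{Step 3: both indices zero.}
Start from $\cos^k\delta\cos^{k'}\sigma$ with $(k,k')=(m,m')$. Repeatedly raise the smaller exponent by two, until $k+k'=M$. At the end $|k-k'|\le2$. The final monomial has weight $\binom Mk2^{-M}\ge c/\sqrt M$ in $H_M$, so $|\Lambda|^2\le C\sqrt M\,h$ on it.

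A step with $k\le k'$ changes the function by
\[
 g=\cos^k\delta\,\sin^2\delta\,\cos^{k'}\sigma,
\]
and the other steps are symmetric. We claim that $|\Lambda(g)|^2\le Ch/M$. If $k'\le0.3M$, this follows from \eqref{eq:edge}, because $g=\binom{k+2}2^{-1/2}b^{k+2,k'}_{2,0}$.

If $k'>0.3M$, then $k'-2\le k\le k'$. Put $N=M-k'$ and $2s=N-k-2$, so that $0\le s\le0.2M$. Then
\[
 g=\sum_{a=1}^{s+1}\binom s{a-1}g_a,\qquad g_a=\cos^{N-2a}\delta\,\sin^{2a}\delta\,\cos^{k'}\sigma.
\]
By Lemma~\ref{lem:count}, the coefficient of $\kn{g_a}$ in $H_M$ is
\[
 \sum_r\binom ra\binom{N-1-r}{a-1}\binom{r+k'}r2^{-r-k'}.
\]
Keep only the terms with $k+1-\sqrt M\le r\le k+1$. For these, $r-1\ge s$ and $N-1-r\ge2s$, so
\[
 \binom ra\ge\frac ra\binom s{a-1},\qquad \binom{N-1-r}{a-1}\ge2^{a-1}\binom s{a-1},\qquad \binom{r+k'}r2^{-r-k'}\ge\frac c{\sqrt M}.
\]
The coefficient is thus at least $cM\,2^{a-1}a^{-1}\binom s{a-1}^2$. Cauchy--Schwarz gives $|\Lambda(g)|^2\le\frac{Ch}M\sum_aa2^{1-a}$, proving the claim.

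There are at most $M$ steps, so $|\Lambda(b^{m,m'}_{0,0})|^2\le CMh$. Together with \eqref{eq:bulk} and \eqref{eq:edge}, this proves \eqref{eq:key}.
\end{proof}

\begin{corollary}\label{cor:one}
For every even $M\ge0$, $H_M\succeq\frac c{M+1}\kn1$. For every odd $M$, $H_M\succeq\frac c{M+1}\Cd$.
\end{corollary}

\begin{proof}
For large even $M$, choose $m,m'$ even in Proposition~\ref{prop:key} and expand $1=\sum\gamma_{ii'}b^{m,m'}_{i,i'}$. Only even indices occur, and $\gamma_{00}=1$. By \eqref{eq:norm} and \eqref{eq:stirling}, $\sum\gamma_{ii'}^2=1/(\beta_m(0)\beta_{m'}(0))\le CM$. Apply Cauchy--Schwarz. For the finitely many remaining even $M$, use $1=(\cos^2\delta+\sin^2\delta)^{M/2}$ and $\omega_N\ge2^{-M}$. For odd $M$, use $H_M\succeq\frac12\Cd H_{M-1}$.
\end{proof}

\section{Lower bounds}\label{app:lower}

We insert the return-kernel bound into \eqref{eq:KI} and \eqref{eq:KZ}, then expand $q\otimes\bar q$ in the resulting basis.

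\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $\Lambda$ symmetric, and put $Q=K^I_T[\Lambda]+K^Z_T[\Lambda]$ and $G=q\otimes\bar q$. As a function of $(\delta,\sigma)$, $G$ is bounded by one. It is invariant under the exchange and under $(\delta,\sigma)\mapsto(-\delta,-\sigma)$. Its frequencies $(k,k')$ satisfy $|k|+|k'|\le D$, with $k+k'$ odd. By Lemma~\ref{lem:moments}, we must show
\begin{equation}\label{eq:goal}
 |\Lambda(G)|^2\le CTe^{CD^2/T}Q.
\end{equation}
In Steps 1--3, assume that $T$ is sufficiently large and $D\le T/20$. Choose $m$ odd and $m'$ even in $[T/20,T/10]$, and write $\Lambda_{jj'}=\Lambda(b^{m,m'}_{j,j'})$.

\emph{Step 1: basis functions that vanish at the origin.}
We claim that
\begin{equation}\label{eq:frame}
 \frac1T\sum_{j+j'=2}|\Lambda_{jj'}|^2+\sum_{\substack{j+j'\ge4\\j\equiv j'}}|\Lambda_{jj'}|^2\le CQ.
\end{equation}
In \eqref{eq:KI}, keep the terms with $k\le m/2$. Apply \eqref{eq:key} to $H_{T-2-k}$ with degrees $(m-2-k,m')$. For even $j\ge2$ and even $j'$, the kernel $\kn{b^{m,m'}_{j,j'}}$ then receives a constant times the weight
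\[
 \binom mj^{-1}\sum_{k\le m/2}(k+1)\binom{m-2-k}{j-2}.
\]
For $(j,j')=(2,0)$ there is an additional factor of at least $1/T$. The displayed weight is the probability that at most $m/2$ points of $\{1,\dots,m\}$ lie outside the interval spanned by a uniform $j$-subset. It increases with $j$ and is at least $\frac14$ for $j=2$. This covers even $j\ge2$. Repeating the argument with $m$ and $m'$ exchanged, and using the symmetry of $\Lambda$, covers $j=0$ with even $j'\ge2$.

In \eqref{eq:KZ}, keep $k\le m/2$ and $k'\le m'/2$. Apply \eqref{eq:key} with degrees $(m-1-k,m'-1-k')$. We have $\sum_{k\le m/2}\binom{m-1-k}{j-1}\ge\frac12\binom mj$, by counting subsets according to their least element. The same holds for $m'$. This covers odd $j,j'$, with a factor $1/T$ only for $(1,1)$, and proves \eqref{eq:frame}.

\emph{Step 2: one function that does not vanish at the origin.}
Telescoping gives
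\[
 \cos^m\delta=\cos^T\delta+\sum_{\substack{m\le k\le T-2\\k\ \mathrm{odd}}}\cos^k\delta\,\sin^2\delta.
\]
By \eqref{eq:KI}, $|\Lambda(\cos^T\delta)|^2\le Q$. For each $k$ in the sum, $T-2-k$ is even and $k\ge T/20$. Corollary~\ref{cor:one} gives $(k+1)H_{T-2-k}\succeq c\kn1$, so \eqref{eq:KI} also gives $\sum_k|\Lambda(\cos^k\delta\sin^2\delta)|^2\le CQ$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cosm}
 |\Lambda(\cos^m\delta)|^2\le CTQ.
\end{equation}

\emph{Step 3: expanding the target.}
Let $g=\frac12[G(\delta,\sigma)-G(\delta+\pi,\sigma)]$ be the part of $G$ with odd frequency in $\delta$. Then $|g|\le1$, $g\in\mathcal P_m\otimes\mathcal P_{m'}$, and $\Lambda(G)=2\Lambda(g)$ by symmetry. Write
\[
 g_0=g-g(0,0)\cos^m\delta=\sum_{j,j'}\gamma_{jj'}\,b^{m,m'}_{j,j'}.
\]
Since $g_0$ is even under simultaneous negation, only $j\equiv j'$ occurs. Since $g_0(0,0)=0$, we have $\gamma_{00}=0$. By \eqref{eq:norm}, \eqref{eq:stirling} and Parseval's identity,
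\[
 \sum|\gamma_{jj'}|^2\le2\sum_{k,k'}\frac{|\hat g(k,k')|^2}{\beta_m(k)\beta_{m'}(k')}+\frac2{\beta_{m'}(0)}\le CTe^{CD^2/T}.
\]
The quadratic Taylor polynomial of $g_0$ at the origin is
\[
 \gamma_{20}\tbinom m2^{1/2}\delta^2+\gamma_{11}(mm')^{1/2}\delta\sigma+\gamma_{02}\tbinom{m'}2^{1/2}\sigma^2.
\]
Bernstein's inequality bounds the second derivatives of $g$ by $D^2$, so those of $g_0$ at the origin are at most $D^2+m$. Hence $|\gamma_{jj'}|\le C(1+D^2/T)$ when $j+j'=2$. Cauchy--Schwarz and \eqref{eq:frame} give
\[
 |\Lambda(g_0)|^2\le CQ\Big(\sum|\gamma_{jj'}|^2+T\sum_{j+j'=2}|\gamma_{jj'}|^2\Big)\le CTe^{CD^2/T}Q.
\]
With \eqref{eq:cosm}, this proves \eqref{eq:goal} in the stated range.

\emph{Step 4: large degree or bounded depth.}
In the remaining cases it suffices to prove $|\Lambda(G)|^2\le C^TQ$. Consider monomials of total degree $T$ in $\cos\delta,\sin\delta,\cos\sigma,\sin\sigma$ whose total sine degree is even.

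If such a monomial contains $\sin\delta$, or equals $\cos^T\delta$, its kernel occurs in $K^I_T+K^Z_T$ with coefficient at least $2^{-T}$. This follows from \eqref{eq:KI}, \eqref{eq:KZ} and Lemma~\ref{lem:count}. Thus $|\Lambda|\le2^{T/2}\sqrt Q$ on these monomials. By symmetry, the same bound holds on those containing $\sin\sigma$.

For a monomial $\cos^N\delta\cos^{N'}\sigma$, use symmetry to make $N'$ even. Repeatedly substitute $\cos^2\sigma=\cos^2\delta+\sin^2\delta-\sin^2\sigma$ in the term without sines. This gives at most $T+1$ monomials of the types already bounded.

Finally, $G$ is a combination of at most $(T+1)^2$ functions $\cos(k\delta+k'\sigma)$, with coefficients of modulus at most one. Each equals
\[
 \operatorname{Re}\big[(\cos\delta\pm i\sin\delta)^{|k|}(\cos\sigma\pm i\sin\sigma)^{|k'|}\big]\,(\cos^2\delta+\sin^2\delta)^{(T-|k|-|k'|)/2}.
\]
This is a combination of the monomials under consideration, with coefficient moduli summing to at most $2^T$. Therefore $|\Lambda(G)|\le(T+1)^32^{3T/2}\sqrt Q$.
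\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phase}]
Let $\Lambda$ be the symmetric functional with $\Lambda(q\otimes\bar q)=\calL_q$. The derivative has mean zero by periodicity. Differentiate \eqref{eq:fIfZ}. The two resulting terms still have opposite parity under $\phi\mapsto-\phi$, so the variance is at least $\E|\Lambda(\partial_{\phi_t}f_I)|^2$.

The differentiated gate sets $f_I$ and $f_Z$ to zero and acts on $(f_X,f_Y)$ as twice a uniform rotation. The kernel of $\partial_{\phi_t}f_I$ is therefore $4(\mathsf P^{T-t})_{IX}(\mathsf P^t)_{XI}$. Keep the paths that leave $I$ at the first step and enter it from $X$ at the last step. They contribute $2\Sd^2H_{t-1}H_{T-1-t}$. Exactly one of $t-1$ and $T-1-t$ is odd, so Corollary~\ref{cor:one} gives
\[
 2\Sd^2H_{t-1}H_{T-1-t}\succeq\frac c{t(T-t)}\,\kn{\cos\delta\sin^2\delta}.
\]
Finally, $\calL-\calL_{\Ch_3}=\Lambda(\cos\delta-\cos3\delta)=4\Lambda(\cos\delta\sin^2\delta)$.
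\end{proof}

\section{Upper bounds}\label{app:upper}

The kernel $K^I_T$ is concentrated near a set of codimension two, which produces the factor $1/T$. A contour shift then produces the Gaussian factor. Write $\zeta=(\delta,\sigma,\tilde\delta,\tilde\sigma)$ and $\mathbf 1=(1,1,1,1)$.

\begin{lemma}[Integrated kernel bound]\label{lem:L1}
For $0\le\xi\le1$, \ $\displaystyle\int|K^I_T(\zeta+i\xi\mathbf 1)|\,d\zeta\le\frac CT\,e^{C\xi^2T}$.
\end{lemma}

\begin{proof}
\emph{Step 1: real angles.}
Let $\zeta\in[0,\pi/2]^4$. Then $\mathsf P$ has nonnegative entries and is self-adjoint for $\|v\|^2=v_I^2+2v_X^2+v_Z^2$. Its norm is its largest eigenvalue $\lambda_{\max}$, so $K^I_T(\zeta)\le\lambda_{\max}^T$.

Put $k_\delta=1-\cos(\delta-\tilde\delta)=1-\Cd-\Sd$, and define $k_\sigma$ likewise. The quadratic form of $\id-\mathsf P$ is
\[
 \mathcal D=\Sd(v_I-v_X)^2+k_\delta(v_I^2+v_X^2)+\Ss(v_Z-v_X)^2+k_\sigma(v_Z^2+v_X^2).
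\]
Thus $(k_\delta+k_\sigma)v_X^2\le\mathcal D$. Also $(1-\Cd)v_I^2\le2\mathcal D+2\Sd v_X^2$ and $\Sd\le1-\Cd$, with the analogous bounds for $v_Z$. Adding these estimates gives
\[
 1-\lambda_{\max}\ge\tfrac1{10}\min\{k_\delta+k_\sigma,\ 1-\Cd,\ 1-\Cs\}\ge c\,\operatorname{dist}(\zeta,\mathcal Z)^2.
\]
Here $\mathcal Z$ is the union of the three planes $\{\delta=\tilde\delta,\ \sigma=\tilde\sigma\}$, $\{\delta=\tilde\delta=0\}$ and $\{\sigma=\tilde\sigma=0\}$.

\emph{Step 2: complex angles.}
Define $\delta^*\in[0,\pi/2]$ by $\cos2\delta^*=\cos2\delta/\cosh2\xi$. Then
\[
 |\cos(\delta+i\xi)|=\sqrt{\cosh2\xi}\,\cos\delta^*,\qquad|\sin(\delta+i\xi)|=\sqrt{\cosh2\xi}\,\sin\delta^*.
\]
Apply the same map to all four angles. The kernel $K^I_T$ is a homogeneous polynomial of degree $T$ in $\Cd,\Sd,\Cs,\Ss$ with nonnegative coefficients. Hence
$|K^I_T(\zeta+i\xi\mathbf 1)|\le(\cosh2\xi)^TK^I_T(\zeta^*)$.

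By periodicity and reflection, it suffices to integrate the right side over $[0,\pi/2]^4$. There $|\zeta^*-\zeta|\le C\xi$, because $|\cos2\delta^*-\cos2\delta|\le C\xi^2$ and $\arccos$ is H\"older continuous with exponent $\frac12$. Step 1 bounds the integrand by $e^{C\xi^2T}e^{-cT\operatorname{dist}(\zeta,\mathcal Z)^2}$. Integrating in the two directions normal to each plane gives the factor $C/T$.
\end{proof}

Let $\varphi$ be a bounded, real, even function on the circle. Integration against $\varphi(u)\varphi(u')$ is a real symmetric functional. Taking real parts in \eqref{eq:fIfZ} gives
\begin{equation}\label{eq:test}
 \Big|\int p_\phi(\cos u)\varphi(u)\,du\Big|^2=\iint f_I\,\varphi(u)\varphi(u')\,du\,du'.
\end{equation}
The map $(u,u')\mapsto(\delta,\sigma)$ preserves normalized measure on the torus. Squaring \eqref{eq:test} and applying Lemma~\ref{lem:L1} with $\xi=0$ therefore gives
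\begin{equation}\label{eq:fourth}
 \E\Big|\int p_\phi(\cos u)\varphi(u)\,du\Big|^4\le\frac CT\,\|\varphi\|_\infty^4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The lower bound is Theorem~\ref{thm:floor}. Write $p_\phi=\sum_k\hat p_k\Ch_k$. With $\varphi(u)=2\cos Du$, equation \eqref{eq:test} expresses $|\hat p_D|^2$ as the sum of the Fourier coefficients of $f_I$ at $(\pm D,0)$ and $(0,\pm D)$.

The kernel $K^I_T$ is even in each of its four variables. Shifting all four contours by $i\xi$ gives
\[
 \E|\hat f_I(\pm D,0)|^2=\int K^I_T(\zeta)\,e^{iD(\delta+\tilde\delta)}\,d\zeta\le\frac CT\,e^{C\xi^2T-2\xi D}.
\]
The same bound holds at $(0,\pm D)$. Taking $C\ge1$ and $\xi=D/(CT)$ yields $\E|\hat p_D|^4\le\frac CTe^{-cD^2/T}$.

To realize this moment, let $V$ be the cyclic shift on a register of dimension greater than $2T$, and add one qubit. Take $\alpha_1=\alpha_2=\frac12$, $\vartheta$ uniform, and
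\[
 U_1=V\otimes e^{i\vartheta Y},\qquad U_2=V^\dagger\otimes e^{i\vartheta Y},\qquad\rho=\ket0\bra0\otimes\ket0\bra0,\qquad O=\ket D\bra D\otimes Z.
\]
For odd $k$, we have $\Ch_k[A]=\frac12(V^k+V^{-k})\otimes e^{i\vartheta Y}$. Thus $\calL_{\Ch_D}=\frac14\cos2\vartheta$ and $\LT=\frac14|\hat p_D|^2\cos2\vartheta$. For both the loss and its derivative, the ratio of the two variances is $\E|\hat p_D|^4$.
\end{proof}

\section{Matchgate depth regimes}\label{app:match}

For large $n$, distinct branch words contribute separately to the variance. We prove this first, and then estimate the word coefficients in each architecture.

Let $F$ be the free group with one generator $g_\ell$ for each independent branch, and let $U_w$ be the word $w$ evaluated on the branches. An \emph{odd alternating word} is a reduced word $g_{\ell_1}g_{\ell_2}^{-1}g_{\ell_3}\cdots g_{\ell_k}$ with $k$ odd. In each model of Theorem~\ref{thm:match}, the projected block is $\sum_wa_wU_w$ over such words of length at most $T$. The coefficients depend only on the ancilla gates. They satisfy $\sum_w|a_w|^2\le1$, as one sees by evaluating the circuit in the regular representation of $F$.

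\begin{lemma}[Large-size variance]\label{lem:words}
Fix a finite set of odd alternating words and two coefficient vectors $a,a'$. Let $\calL_a$ and $\calL_{a'}$ be the losses of the corresponding blocks, for the input and observable of Section~\ref{sec:match}. Then $\E\calL_a=0$ and, uniformly over bounded coefficients,
\[
 \lim_{n\to\infty}(2n-1)\,\E[\calL_a\calL_{a'}]=\sum_w|a_w|^2|a'_w|^2 .
\]
\end{lemma}

\begin{proof}
Replacing every $U_\ell$ by $VU_\ell$ preserves the joint law and replaces every $U_w$ by $VU_w$. Averaging over a Haar-random matchgate $V$ gives $\E\calL_a=0$.

Let $\ket{\psi_w}=U_w\ket0^{\otimes n}$ and $m_{ww'}=\bra{\psi_{w'}}Z_1\ket{\psi_w}$, so that $\calL_a=\sum a_w\bar a_{w'}m_{ww'}$. The Majorana covariance matrix of $\psi_w$ is $\Gamma_w=R_w\Gamma R_w^{\top}$. Here $\Gamma$ is a fixed antisymmetric orthogonal matrix, and $R_w$ is the word $w$ in independent Haar-random elements of $\mathrm{SO}(2n)$. Put $\tau_{ww'}=\frac1{2n}\Tr(\Gamma_w^{\top}\Gamma_{w'})$.

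\emph{Diagonal terms.}
Up to a fixed sign, $m_{ww}=(\Gamma_w)_{12}$. For $n\ge3$, the adjoint representation of $\mathrm{SO}(2n)$ is irreducible. Averaging over $V$ and using Schur orthogonality gives
\[
 (2n-1)\,\E[m_{ww}m_{w'w'}]=\E\tau_{ww'}.
\]
We have $\tau_{ww}=1$. For $v=w^{-1}w'\ne1$, we have $\tau_{ww'}=\frac1{2n}\Tr(\Gamma^{\top}R_v\Gamma R_v^{-1})$. Independent Haar orthogonal matrices are asymptotically free from one another and from bounded deterministic matrices with a limiting distribution \cite{CS}. This also applies to $\mathrm{SO}(2n)$, whose moments of degree below $2n$ agree with those of $\mathrm O(2n)$. Since $\Gamma$ and $R_v$ both have limiting normalized trace zero, $\E\tau_{ww'}\to0$.

\emph{Off-diagonal terms.}
The function $\tau_{ww'}$ is $O(n^{-1/2})$-Lipschitz in the Hilbert--Schmidt metric. On a product of copies of $\mathrm{SO}(N)$, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-c(N-2)t^2}$ \cite{Meckes}. For $w\ne w'$, it follows that $\tau_{ww'}\le\frac14$ except with probability $e^{-\Omega(n^2)}$.

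Pure Gaussian states of equal parity, with covariance matrices $\Gamma_1,\Gamma_2$, satisfy $|\langle\psi_1|\psi_2\rangle|^4=|\det\frac12(\Gamma_1+\Gamma_2)|$ \cite{BG}. By the arithmetic--geometric mean inequality, this is at most $(\frac{1+\tau}2)^n$, where $\tau=\frac1{2n}\Tr(\Gamma_1^{\top}\Gamma_2)$. The state $Z_1\ket{\psi_w}$ is Gaussian, and its covariance matrix differs from $\Gamma_w$ by a matrix of rank at most four. This changes $\tau$ by $O(1/n)$. Thus $\E|m_{ww'}|^2=e^{-\Omega(n)}$ for $w\ne w'$, and these terms do not contribute to the limit.
\end{proof}

Averaging over the ancilla gates now gives, in all three models,
\begin{equation}\label{eq:ipr}
 \mathcal I_T=\E\sum_w|a_w|^4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
\emph{(i).}
For independent zero-mean branches, $\Var(\calL)$ is at least $\sum_\ell|\alpha_\ell|^4\Var(\Tr[OU_\ell\rho U_\ell^\dagger])$ \cite[Theorem~4.3]{KKJ}. In this benchmark, one branch has loss variance $1/(2n-1)$, and the specified branch derivative has variance $4/(2n-1)$ \cite[Section~7]{KKJ}. Theorem~\ref{thm:floor} and Corollary~\ref{cor:branch} give the first two bounds.

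In $\Ch_3[A]=4AA^\dagger A-3A$, each alternating reduced word of length three has coefficient $4/L^3$. These words do not occur in $A$. Lemma~\ref{lem:words} shows that $(2n-1)\E(\calL_{\Ch_3}-\calL)^2$ has a positive limit. This quantity does not involve $T$. Averaging Proposition~\ref{prop:phase} over the branches gives the third bound.

\emph{(ii).}
The lower bound follows from (i). For the upper bound, consider the empty word together with all reduced words of alternating exponents whose rightmost exponent is $+1$. They are the vertices of an $L$-regular tree. Left multiplication by $\frac1L\sum g_\ell$ on even words, and by $\frac1L\sum g_\ell^{-1}$ on odd words, is its simple random walk operator $\mathcal R$. Up to a common phase, $a_w=\bra wp_\phi(\mathcal R)\ket\varnothing$.

The spectral theory of the regular tree \cite{Kesten,FTP} gives
\[
 \bra wp(\mathcal R)\ket\varnothing=\int_{-\varrho}^{\varrho}p(x)\,\Phi_{|w|}(x)\,\frac{L\sqrt{\varrho^2-x^2}}{2\pi(1-x^2)}\,dx,\qquad\varrho=\frac{2\sqrt{L-1}}L<1,
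\]
where the real spherical functions satisfy $|\Phi_k|\le(k+1)(L-1)^{-k/2}$ on $[-\varrho,\varrho]$. Substituting $x=\cos u$ and applying \eqref{eq:fourth} gives
$\E|a_w|^4\le C_L(k+1)^4(L-1)^{-2k}/T$ for $|w|=k$.
There are $L(L-1)^{k-1}$ words of length $k$. The sum over $k$ converges for $L\ge3$, so \eqref{eq:ipr} gives $\mathcal I_T\le C_L/T$.

\emph{(iii).}
Distinct ancilla paths now give distinct words. A path has coefficient $1/L$ times a product of $T-1$ mixer entries. Up to a phase, each mixer is $\id+(e^{i\chi}-1)\ket+\bra+$, where $\chi$ is uniform and $\ket+$ is the uniform superposition. Put $s=|e^{i\chi}-1|^2$, so that $\E s=2$ and $\E s^2=6$. In every column, the expected sum of fourth powers of the entry moduli is
\[
 \E\Big[\Big(1-\frac{(L-1)s}{L^2}\Big)^2+\frac{(L-1)s^2}{L^4}\Big]=1-\frac{2(L-1)(2L-3)}{L^3}.
\]
Summing over paths in \eqref{eq:ipr} gives the formula.

\emph{(iv).}
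Let $F^4$ act on $\ell^2(F^4/F)$, where $F$ is embedded diagonally, and let $o$ be the identity coset. Regard $a=\sum_wa_ww$ as an element of the group algebra, and let a bar conjugate its coefficients. Then
$\sum_w|a_w|^4=\bra oa\otimes\bar a\otimes a\otimes\bar a\ket o$.

Averaging the four copies of an ancilla gate gives the orthogonal projector $\mathcal Q$ onto the span of
$\chi_1=\sum_{k,\ell}\ket{kk\ell\ell}$ and $\chi_2=\sum_{k,\ell}\ket{k\ell\ell k}$.
If $\widehat S$ denotes the four-copy SELECT unitary, then \eqref{eq:ipr} gives $\mathcal I_T\le\|\mathcal Q\widehat S\mathcal Q\|^T$.

Let $Y_1$ and $Y_2$ be the averages of $(g_k,g_k,g_\ell,g_\ell)$ and $(g_k,g_\ell,g_\ell,g_k)$ over $k\ne\ell$. We claim that $y=\max\{\|Y_1\|,\|Y_2\|\}<1$. The operator $Y_1^\dagger Y_1$ is an average of unitaries, and the terms with equal first labels have total weight $1/L$. These terms form a symmetric average of the elements $(1,1,h,h)$ with $h=g_\ell^{-1}g_{\ell'}$. Since $L\ge3$, every pair $\ell,\ell'$ occurs. Such elements generate a nonabelian free group that acts freely on $F^4/F$. By Kesten's theorem \cite{Kesten}, a symmetric generating average on a nonabelian free group has norm below one in the regular representation. Hence $\|Y_1\|<1$, and the same argument applies to $Y_2$.

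A vector $\psi=\chi_1\otimes f_1+\chi_2\otimes f_2$ in the range of $\mathcal Q$ has squared norm $N_{=}+N_{\ne}$, where
\[
 N_{=}=L\|f_1+f_2\|^2,\qquad N_{\ne}=L(L-1)\big(\|f_1\|^2+\|f_2\|^2\big)\ge\frac{L-1}{L+1}\,\|\psi\|^2.
\]
Let $\psi'$ be another such vector. Separating equal from unequal labels gives
\[
 |\langle\psi',\widehat S\psi\rangle|\le\sqrt{N_{=}N'_{=}}+y\sqrt{N_{\ne}N'_{\ne}}
 \le\sqrt{(N_{=}+yN_{\ne})(N'_{=}+yN'_{\ne})}\le\frac{2+y(L-1)}{L+1}\,\|\psi\|\,\|\psi'\|.
\]
The last factor is below one and depends only on $L$. This proves (iv).
\end{proof}

\end{document}
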